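\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}

\title{Secretive Coded Caching with Limited Access to Shared Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a user must \emph{read} from its helper cache in secretive coded caching with shared caches. With $N$ files and $K$ users spread evenly over $\Lambda$ helpers of size $M$, the scheme of Meel and Rajan has rate $K/(t+1)$, where $t=\Lambda M/(M+N)$, and each user reads more than $t$ files' worth of helper data to decode one file. For integer $M$, we achieve rate $K/t$ with the same helper memory and the same one-file keys, while each user reads less than one file. The scheme needs a file size exponential in $\Lambda N$. We also prove two converses for large libraries. They allow arbitrary coded placement, and assume zero-error decoding, non-adaptive reads, and keys independent of the files and helper contents. For evenly loaded helpers, the first shows that the best multicast gain with one file of reads lies between $t$ and $t+4$. The second, with a matching scheme, shows that if users read $\rho$ files, where $1<\rho\le\Lambda/2$, the least $M/N$ giving the minimum rate $K/\Lambda$ is exactly $(\Lambda-1)\rho/(\rho-1)$.
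\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{C}{oded} caching \cite{mn} lets one transmission serve many users, because each user can cancel the terms meant for the others with data cached in advance. The cached data is normally treated as free to consult. This is reasonable when the cache is part of the user's device. It is less so when the cache is a separate node used by many people at once.

Secretive coded caching, introduced by Ravindrakumar \emph{et al.} \cite{rpkp}, requires that a user learn nothing about the files it did not request. Meel and Rajan \cite{mr} brought this requirement to the shared cache network of \cite{pue}. There, $\Lambda$ \emph{helper caches} hold secret shares of the files, and each of the $K$ users holds only a key of the size of one file. With equally loaded helpers, their rate is $K/(t+1)$, where $t$ is the number of helpers holding each share. Peter \emph{et al.} \cite{pnr} reduced the subpacketization and gave a lower bound within a factor $\Lambda$, for libraries of at least $2K$ files. For dedicated caches, Fang, Liu and Kang found the endpoints of the tradeoff \cite{flk1}, the whole tradeoff for three users \cite{flk2}, and a factor-$9/2$ approximation when demands are also private \cite{flk3}.

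These works do not limit how much of a cache is read. In the model of \cite{mr}, however, a user stores no content, so all its side information must come from the helper. With equal loads, it fetches $t$ interfering shares for every share it receives, and also the cached shares of its own file. This amounts to
\begin{equation}\label{eq:old}
t+\frac{t}{\Lambda-t}
\end{equation}
files. If the helper is passive storage, all of this crosses the local link. If the helper can compute, it must still read that much from its memory. We therefore ask: \emph{does a multicast gain of order $t$ require reading order $t$ files?} To our knowledge, this question has not been studied.

The closest ideas come from distributed storage, where the number of symbols read during repair is called \emph{access} \cite{twb2}. Both of our schemes borrow the indexing device of the zigzag codes of Tamo, Wang and Bruck \cite{twb1}: symbols are indexed by a group, summands are shifted in different directions, and reads follow a hyperplane. Here the demands choose the hyperplane, one broadcast must suit all helpers, and the keys must be fixed before the demands are known. Locally decodable index codes \cite{nkld} limit a different quantity, the number of broadcast symbols read.

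Our contributions are as follows.
\begin{itemize}
\item We give a secretive scheme, for every association and every integer helper size, in which users read less than one file. With equal loads its rate is $K/t$ (Theorem \ref{t1}).
\item We show that extra helper memory buys the exact rate of \cite{mr}, for every association, with few reads. Roughly doubling the memory brings the reads down to two files (Theorem \ref{t2}).
\item For equal loads, large libraries and non-adaptive reads, we prove that the first scheme is within an additive $4$ of the best gain possible with one file of reads (Theorem \ref{t3}). Under the same conditions, the second has exactly optimal memory at the minimum rate, for reads of more than $1$ and at most $\Lambda/2$ files (Theorem \ref{t4}). Neither converse assumes linearity or a share-based placement.
\end{itemize}
Both schemes use a file size exponential in $\Lambda N$, where $N$ is the number of files. They establish information-theoretic limits and are not practical designs.

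Section \ref{sec2} gives the model and Section \ref{sec3} the schemes. Section \ref{sec4} states the results and proves the converses. Section \ref{sec5} concludes.

\section{Problem Setup}\label{sec2}
A server holds $N\ge2$ independent uniform files $W^1,\dots,W^N$ of $B$ bits each, and has private randomness. As in \cite{mr}, there are four phases.
\begin{enumerate}[a)]
\item \emph{Helper cache placement:} Helper $\lambda\in[\Lambda]$ receives a string $Z_\lambda$ of at most $MB$ bits.
\item \emph{User-to-cache assignment:} User $k\in[K]$ is attached to a helper $\lambda(k)$. We label the helpers so that their loads satisfy $\cL_1\ge\dots\ge\cL_\Lambda$. This \emph{profile} is \emph{uniform} if every load equals $K/\Lambda$.
\item \emph{User cache placement:} User $k$ receives a key $\cK_k$ of at most $B$ bits. The collection of all keys is independent of the files and helper contents taken together.
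\item \emph{Delivery:} For a public demand vector $\mathbf d\in[N]^K$, the server broadcasts a string $X_{\mathbf d}$ of at most $RB$ bits.
\end{enumerate}
We add one restriction. User $k$ reads at most $\rho B$ bits of $Z_{\lambda(k)}$, at positions determined by the association and $\mathbf d$. Thus reads are \emph{non-adaptive}. From these bits, $\cK_k$ and $X_{\mathbf d}$, the user must recover $W^{d_k}$ without error. We call $\rho$ the \emph{access}, $R$ the \emph{rate}, and $K/R$ the \emph{gain}.

Secrecy must hold even against a user who reads its entire helper:
\begin{equation}\label{eq:sec}
I\big(W^{[N]\setminus d_k};Z_{\lambda(k)},\cK_k,X_{\mathbf d}\big)=0\qquad\text{for all }k\text{ and }\mathbf d.
\end{equation}
It follows that every occupied helper is independent of the library (see \cite[Lemma 3]{flk2}). Indeed, a request for file $2$ gives $I(W^1;Z_\lambda)=0$, and a request for file $1$ gives $I(W^{[N]\setminus1};Z_\lambda,W^1)=0$. In particular, $R\ge\cL_1$ whenever $N\ge\cL_1$.

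For a fixed profile, a triple $(\mu,\rho,R)$ is \emph{achievable for large libraries} if there is a sequence of schemes with $N\to\infty$ along which the upper limits of $M/N$, the access and the rate are at most $\mu$, $\rho$ and $R$. File sizes are unrestricted. Let $R^*(\mu,\rho)$ be the infimum of such $R$.

\section{Proposed Schemes}\label{sec3}
A small case shows the mechanism.

\emph{Example 1:} Let $N=2$ and $M=1$, with user $\lambda$ alone at helper $\lambda$. Index the bits of a file by $\omega\in\mathbb Z_2^{\Lambda\times2}$, and let $e_{\lambda,n}$ be the unit vectors. With $V$ a uniformly random dummy file, helper $\lambda$ stores
\[
Z_\lambda(\omega)=V(\omega)\oplus W^1(\omega+e_{\lambda,1})\oplus W^2(\omega+e_{\lambda,2}).
\]
Put $\phi(\omega)=\sum_\lambda\omega_{\lambda,d_\lambda}$. The server sends the pointwise products $\phi V$, $\phi W^1$ and $\phi W^2$ under one-time pads. The key of user $\lambda$ is the expression above evaluated on the pads, so the user can evaluate that expression on the products. Suppose $d_\lambda=1$. The shift $e_{\lambda,1}$ flips $\phi$ and the shift $e_{\lambda,2}$ does not, so the result is
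\[
\phi(\omega)Z_\lambda(\omega)\oplus W^1(\omega+e_{\lambda,1}).
\]
The user needs $Z_\lambda(\omega)$ only where $\phi(\omega)=1$. The rate is $3$ and the access is $1/2$, however many helpers there are.

Both general schemes serve the users in rounds, as in \cite{pue,mr}. For $i\in[\cL_1]$, round $\cR_i$ consists of the $i$th user of every helper that has one. For a positive integer $q$, let $G=\mathbb Z_q^{\Lambda\times N}$, with unit vectors $e_{\lambda,n}$. A round $\cR$ and its demands define the homomorphism
\[
\phi:G\to\mathbb Z_q,\qquad \phi(\omega)=\sum_{k\in\cR}\omega_{\lambda(k),d_k}.
\]
Call $(\lambda,n)$ \emph{requested} if $\cR$ has a user at helper $\lambda$ and that user wants file $n$. Then
\begin{equation}\label{eq:phi}
\phi(e_{\lambda,n})=1\text{ if $(\lambda,n)$ is requested},\qquad \phi(e_{\lambda,n})=0\text{ otherwise}.
\end{equation}

\subsection{Scheme A: Access Below One File}
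\subsubsection{File encoding}
Let $M$ be a positive integer, $q=M+1$ and $B=M|G|$. Write the bits of file $n$ as $W^n(\omega,z)$, with $\omega\in G$ and $z\in\mathbb Z_q\setminus\{0\}$. Draw $M$ independent uniform dummy files $V^1,\dots,V^M$, indexed in the same way. By convention, $W^n(\omega,0)=V^j(\omega,0)=0$.

\subsubsection{Placement at the helpers}
For $j\in[M]$, $\omega\in G$ and $z\ne0$, helper $\lambda$ stores
\[
Z_\lambda(j,\omega,z)=V^j(\omega,z)\oplus\bigoplus_{n=1}^N W^n(\omega+je_{\lambda,n},z).
\]
These are $MB$ bits. For $z=0$ the expression is zero and is not stored.

\subsubsection{Placement of keys}
For a tuple $Y=(Y^1,\dots,Y^N,\tilde Y^1,\dots,\tilde Y^M)$ of binary arrays on $G$, define the linear map
\[
\Phi_\lambda(Y)(j,\omega)=\tilde Y^j(\omega)\oplus\bigoplus_{n=1}^N Y^n(\omega+je_{\lambda,n}),\qquad j\in[M],\ \omega\in G.
\]
For each round the server draws a fresh uniform tuple $T$ of this shape. A user $k$ in that round receives $\cK_k=\Phi_{\lambda(k)}(T)$, which has $M|G|=B$ bits.

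\subsubsection{Transmission of messages}
In each round the server sends $Y\oplus T$, where
\[
Y^n(\omega)=W^n(\omega,\phi(\omega)),\qquad \tilde Y^j(\omega)=V^j(\omega,\phi(\omega)).
\]
A round with fewer than $1+N/M$ users is handled by unicast instead: each of its users receives an independent uniform key, and the server sends $W^{d_k}\oplus\cK_k$.

\subsection{Scheme B: The Rate of \cite{mr} with Extra Memory}
\subsubsection{File encoding}
Let $t\in[\Lambda-1]$, $M_t=Nt/(\Lambda-t)$, and let $q$ be any positive integer. We use the linear secret sharing of \cite{mr}, over a field of characteristic two. It maps $\binom{\Lambda-1}{t}$ file symbols and $\binom{\Lambda-1}{t-1}$ uniform symbols bijectively to shares $S^n_{\mathcal T}$, one for each $t$-subset $\mathcal T$ of $[\Lambda]$. For each $\lambda$, the shares with $\lambda\in\mathcal T$ are jointly uniform and independent of the file.

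The file and these shares therefore determine all the other shares linearly. For each $(t+1)$-set $\cQ\ni\lambda$ we can write
\[
S^n_{\cQ\setminus\lambda}=A^n_{\lambda,\cQ}\oplus\hat S^n_{\lambda,\cQ},
\]
where $A^n_{\lambda,\cQ}$ is linear in the file and $\hat S^n_{\lambda,\cQ}$ is linear in the shares with $\lambda\in\mathcal T$. The symbols $(A^n_{\lambda,\cQ})_{\cQ\ni\lambda}$ determine the file. Otherwise, some nonzero file would be consistent with all shares being zero. We use $|G|$ independent copies of this encoding for each file, indexed by $\omega\in G$.

\subsubsection{Placement at the helpers}
Helper $\lambda$ stores all shares with $\lambda\in\mathcal T$, which occupy $M_t$ files. For every $\cQ\ni\lambda$, $j\in\mathbb Z_q$ and $\omega\in G$, it also stores the parity
\[
\Pi_{\lambda,\cQ}(j,\omega)=\bigoplus_{n=1}^N\Big[\hat S^n_{\lambda,\cQ}(\omega+je_{\lambda,n})\oplus\bigoplus_{\nu\in\cQ\setminus\lambda}S^n_{\cQ\setminus\nu}(\omega+je_{\nu,n})\Big].
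\]
The parities are functions of the helper's own shares and occupy $q$ files.

\subsubsection{Keys and messages}
For each round $\cR$, and each $(t+1)$-set $\cQ$ containing the helper of some user of $\cR$, draw a fresh pad of $|G|$ symbols. Give it to the users $k\in\cR$ with $\lambda(k)\in\cQ$. Each user thus holds one file of key. Once the demands are known, let $\Omega=\ker\phi$, which has $|G|/q$ elements. Under this pad the server sends the $|G|$ symbols
\begin{equation}\label{eq:msgB}
\bigoplus_{k\in\cR:\,\lambda(k)\in\cQ}S^{d_k}_{\cQ\setminus\lambda(k)}(\omega+je_{\lambda(k),d_k}),\qquad j\in\mathbb Z_q,\ \omega\in\Omega.
\end{equation}

\subsection{Proof of Correctness}
Fix a user $k$ and put $\lambda=\lambda(k)$. Unicast rounds are immediate.

In Scheme A, the user computes $\Phi_\lambda(Y)=\Phi_\lambda(Y\oplus T)\oplus\cK_k$. It reads $Z_\lambda(j,\omega,\phi(\omega))$ for all $j$ and all $\omega$ with $\phi(\omega)\ne0$. By \eqref{eq:phi}, these two expressions agree in every term except that of file $d_k$. Hence, with $\omega'=\omega+je_{\lambda,d_k}$,
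\begin{equation}\label{eq:dec}
\Phi_\lambda(Y)(j,\omega)\oplus Z_\lambda(j,\omega,\phi(\omega))
=W^{d_k}(\omega',\phi(\omega'))\oplus W^{d_k}(\omega',\phi(\omega')-j).
\end{equation}
Fix $\omega'$ and let $j$ run over $[M]$. The user learns the $q$ bits $W^{d_k}(\omega',\cdot)$ up to a common additive constant. The convention $W^{d_k}(\omega',0)=0$ fixes that constant.

In Scheme B, the user reads every stored share and parity whose index $\omega$ lies in $\Omega$. Consider $\Pi_{\lambda,\cQ}(j,\omega)$ with $\omega\in\Omega$. By \eqref{eq:phi}, each term belonging to a pair that is not requested has its argument in $\Omega$, so the user can remove it. Adding what remains to the decrypted message \eqref{eq:msgB} gives $A^{d_k}_{\lambda,\cQ}(\omega+je_{\lambda,d_k})$. These arguments cover $G$ as $(j,\omega)$ ranges over $\mathbb Z_q\times\Omega$. Doing this for all $\cQ\ni\lambda$ recovers the file.

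\subsection{Proof of Secrecy}
In both schemes, every broadcast symbol has its own uniform pad, so $X_{\mathbf d}$ is independent of the files and helper contents. Also, $Z_\lambda$ is independent of the library, because of the dummy files in Scheme A and the secret sharing in Scheme B. Thus $(X_{\mathbf d},Z_\lambda)$ is independent of the library.

Next, $\cK_k$ is a function of $(X_{\mathbf d},Z_\lambda,W^{d_k})$. In Scheme A, \eqref{eq:dec} determines $\Phi_\lambda(Y)$ from $Z_\lambda$ and $W^{d_k}$, and the broadcast then gives $\Phi_\lambda(T)$. In Scheme B, $Z_\lambda$ and $W^{d_k}$ determine \eqref{eq:msgB} for the user's round and every $\cQ\ni\lambda$, and the broadcast then gives the pads. The claim is clear for unicast. So the user's whole view is a function of variables that are jointly independent of $W^{[N]\setminus d_k}$, which proves \eqref{eq:sec}.

\subsection{Calculation of Rate and Access}
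A coded round of Scheme A sends $(N+M)|G|$ bits, or $1+N/M$ files. Each of its users reads $M|G|(1-1/q)$ bits, or $M/(M+1)$ files.

Scheme B sends $\cL_{\min\cQ}$ messages for each $\cQ$, each of $1/\binom{\Lambda-1}{t}$ files. There are $\binom{\Lambda-i}{t}$ sets $\cQ$ with minimum $i$. Each user reads a fraction $1/q$ of a helper of size $M_t+q$.

\section{Main Results}\label{sec4}
\begin{thm}\label{t1}
For every positive integer $M$ and files of $M(M+1)^{\Lambda N}$ bits, one helper placement secretively achieves, for every association,
\[
\rho=\frac{M}{M+1},\qquad R=\sum_{i=1}^{\cL_1}\min\Big\{|\cR_i|,\,1+\frac NM\Big\}.
\]
For the uniform profile, $R\le K/t$, where $t=\Lambda M/(M+N)$ need not be an integer.
\end{thm}

\begin{thm}\label{t2}
Let $t\in[\Lambda-1]$ and let $q$ be a positive integer. For a suitable file size, one helper placement with $M=M_t+q$ secretively achieves, for every association,
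\[
\rho=1+\frac{M_t}{q},\qquad R=\frac{\sum_{i=1}^{\Lambda-t}\cL_i\binom{\Lambda-i}{t}}{\binom{\Lambda-1}{t}}.
\]
This is the rate that \cite{mr} achieves with memory $M_t=Nt/(\Lambda-t)$.
\end{thm}
\begin{IEEEproof}[Proof of Theorems \ref{t1} and \ref{t2}]
Use Schemes A and B of Section \ref{sec3}, respectively.
\end{IEEEproof}

\begin{rem}
For the uniform profile, \eqref{eq:old} and convexity show that memory sharing among the schemes of \cite{mr} has $R\ge K/(1+\rho)$. Its gain at $\rho=1$ is thus at most $2$, against $t$ in Theorem \ref{t1}. For example, take $\Lambda=100$ and $K=N=M=1000$. The scheme of \cite{mr} has rate about $19.6$ and access $51$. Scheme A has rate $20$ and access below $1$.
\end{rem}

\begin{rem}
For any profile, when $M$ and $t$ are both positive integers, the rate in Theorem \ref{t1} is at most $\frac{e}{e-1}\cdot\frac{t+1}{t}$ times that of \cite{mr}. Indeed, a round of $m$ users costs at most $\min\{m,\Lambda/t\}$ here, while in \cite{mr} it costs
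\[
\frac{\Lambda}{t+1}\Bigg(1-\frac{\binom{\Lambda-m}{t+1}}{\binom{\Lambda}{t+1}}\Bigg)
\ge\frac{\Lambda}{t+1}\big(1-e^{-m(t+1)/\Lambda}\big)
\ge(1-e^{-1})\min\Big\{m,\frac{\Lambda}{t+1}\Big\}.
\]
\end{rem}

The next two theorems concern all schemes in the model of Section \ref{sec2}, in the large library limit. Their lower bounds hold even if the helper placement may depend on the association.

\begin{thm}\label{t3}
Let $\mu>0$ and $0<\rho\le1$. For every profile and every $s\in[\Lambda]$,
\begin{equation}\label{eq:lb}
R^*(\mu,\rho)\ge\cL_s\Big[s(1-\rho)+\frac{\rho(\mu+\rho)}{\mu+4\rho/s}\Big].
\end{equation}
For the uniform profile with load $L=K/\Lambda$,
\[
\frac{L\rho(\mu+\rho)}{\mu+4\rho/\Lambda}\le R^*(\mu,\rho)-K(1-\rho)\le\frac{L\rho(\mu+\rho)}{\mu}.
\]
In particular, for this profile and $t=\Lambda\mu/(1+\mu)$,
\[
t\le\frac{K}{R^*(\mu,1)}\le t+\frac{4}{1+\mu}.
\]
\end{thm}

\begin{thm}\label{t4}
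Take the uniform profile with $\Lambda\ge3$, and let $1<\rho\le\Lambda/2$. The triple $(\mu,\rho,K/\Lambda)$ is achievable for large libraries if and only if
\[
\mu\ge(\Lambda-1)\frac{\rho}{\rho-1}.
\]
For $\rho\le1$ it is not achievable with any finite $\mu$.
\end{thm}

\begin{rem}
For uniform profiles and large libraries, one file of access is a threshold. Below it, the gain is at most $1/(1-\rho)$ for any $\mu$ and $\Lambda$. At it, the gain grows linearly in $\Lambda$ for fixed $\mu$, and $R^*(\mu,1)/L\to1+1/\mu$. For $\mu>3$, the gain $t+1$ of \cite{mr} is unattainable with one file of access.
\end{rem}

\subsection{Preparation for the Converses}
The idea is that a stored bit whose being read is not tied to any single request keeps its entropy when the requested files are revealed. Such bits act as interference, which the broadcast or further reads must remove. We bound their entropy by a chain rule argument in the style of Shearer's lemma \cite{cgfs}. Setting aside frequently read positions is an idea familiar from locally decodable codes \cite{kt}.

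\subsubsection{Reduction}
Take a sequence of schemes achieving $(\mu,\rho,R)$. Fix $s$ with $L=\cL_s\ge1$. Keep $L$ users at each of the helpers $1,\dots,s$, and fix the requests of all other users. Form $n=\lfloor N/L\rfloor$ disjoint \emph{blocks} $\sW_1,\dots,\sW_n$ of $L$ files, each of $b=LB$ bits. For $\ba\in[n]^s$, let the kept users of helper $\lambda$ request the files of $\sW_{a_\lambda}$. Write $X_\ba$ for the broadcast and $\sW_\ba=(\sW_{a_1},\dots,\sW_{a_s})$.

Condition on one value of all the keys. This does not change the law of the files and helper contents. With $r=R/L$, we have:
\begin{enumerate}[(i)]
\item each $Z_\lambda$, $\lambda\le s$, is independent of the library and has at most $(\mu+o(1))nb$ bits;
\item $H(X_\ba)\le(r+o(1))b$;
\item $\sW_{a_\lambda}$ is a function of $X_\ba$ and of at most $(\rho+o(1))b$ bits of $Z_\lambda$, whose positions depend only on $\ba$.
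\end{enumerate}
Entropies are always computed for fixed demands. The symbols $\E$ and $\Pr$ refer to the random choice of demands, with $\ba$ uniform on $[n]^s$.

\subsubsection{Tied and spread reads}
A \emph{cell} is a bit position. We use the cells of all $s$ helpers for Theorem \ref{t3}, and those of helper $1$ alone for Theorem \ref{t4}. Write $C_c$ for the content of cell $c$, $C_P$ for the contents of a set $P$, and $C$ for all contents. Let $I(\ba)$ be the set of cells read. Put
\[
\pi_{c,j}(i)=\Pr[c\in I(\ba)\mid a_j=i],\qquad \pi_c(\ba)=\max_{j\in[s]}\pi_{c,j}(a_j).
\]

Fix $\delta\in(0,1/2)$. From now on, $N$ is sufficiently large in terms of $\delta$, and constants in $O(\cdot)$ depend only on $s,\mu,\rho$. The intervals $(\epsilon^6,\epsilon]$ with $\epsilon=\delta^{6^m}$, for $0\le m<\lceil1/\delta\rceil$, are disjoint. So for one of them, the expected number of $c\in I(\ba)$ with $\pi_c(\ba)\in(\epsilon^6,\epsilon]$ is $O(\delta b)$. Fix that $\epsilon$. It is at most $\delta$ and is bounded below in terms of $\delta$. Define the \emph{tied} and \emph{spread} reads by
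\[
D(\ba)=\{c\in I(\ba):\pi_c(\ba)>\epsilon\},\qquad F(\ba)=\{c\in I(\ba):\pi_c(\ba)\le\epsilon^6\}.
\]
Let $g_c=\Pr[c\in D(\ba)]$ and $p_c=\Pr[c\in F(\ba)]$. With $J_j(i)=\{c:\pi_{c,j}(i)>\epsilon\}$, we have
\begin{equation}\label{eq:tied}
|J_j(i)|=O(b/\epsilon),\qquad D(\ba)\subseteq\bigcup_jJ_j(a_j),\qquad \Pr[c\in F(\ba)\mid a_j=i]\le\epsilon^6.
\end{equation}
For the last bound, the probability is at most $\pi_{c,j}(i)$, and it is zero if $\pi_{c,j}(i)>\epsilon^6$.

Let $h=\lceil\epsilon^{-3}\rceil$. A \emph{sample} $\cB$ is an $s\times h$ array of independent uniform elements of $[n]$. To \emph{draw} $\ba$ from $\cB$, choose a uniform column independently in each row $j$, and let $a_j$ be that entry. The resulting $\ba$ is uniform.

\begin{lem}\label{lem}
Order the cells in any way. Let $\Theta$ be a random variable and put $x_c=H(C_c\mid C_{<c},\Theta)$. Suppose each sample $\cB$ is assigned a random variable $\Xi_\cB$, with $\E\,I(C;\Xi_\cB\mid\Theta)=O(hb/\epsilon)$. Then, for $\ba$ drawn from $\cB$ and every prefix $P$ of the order,
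\[
\E\,H\big(C_{F(\ba)\setminus P}\mid C_P,\Theta,\Xi_\cB\big)\ge\sum_{c\notin P}p_cx_c-O(\delta b).
\]
\end{lem}
\begin{IEEEproof}
Put $p_c(\cB)=\Pr[c\in F(\ba)\mid\cB]$ and $i_c(\cB)=I(C_c;\Xi_\cB\mid C_{<c},\Theta)\in[0,1]$. By the chain rule, the left side is at least
\[
\sum_{c\notin P}p_cx_c-\E\sum_cp_c(\cB)\,i_c(\cB).
\]
By hypothesis, $\E\sum_ci_c(\cB)^2\le\E\sum_ci_c(\cB)=O(\epsilon^{-4}b)$.

Let $\ba,\ba'$ be independent draws from the same sample. Then $\E\sum_cp_c(\cB)^2=\E|F(\ba)\cap F(\ba')|$. The draws choose the same column in two or more rows with probability at most $s^2/h^2\le s^2\epsilon^6$. Otherwise, given the chosen columns and $\ba$, the vector $\ba'$ is uniform subject to at most one prescribed entry. By \eqref{eq:tied}, each cell of $F(\ba)$ then lies in $F(\ba')$ with probability at most $\epsilon^6$. Hence $\E\sum_cp_c(\cB)^2=O(\epsilon^6b)$. The Cauchy--Schwarz inequality bounds the error by $O(\epsilon b)$.
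\end{IEEEproof}

\subsection{Proof of Theorem \ref{t3}}
For the upper bound, apply Scheme A with all the helper memory to a fraction $\rho$ of each file, and unicast the rest under one-time pads. Rounding effects vanish as $N\to\infty$. The limiting rate is at most $\rho L(1+\rho/\mu)+K(1-\rho)$.

For the lower bound we may assume $\cL_s\ge1$. Order the cells by non-increasing $p_c$. Define
\[
v=r-s(1-\rho),\qquad g=\sum_cg_c,\qquad y_c=\frac1n\sum_{\lambda=1}^sH(C_c\mid C_{<c},Z_\lambda).
\]

\emph{Step 1: The reads contain little interference.} The pair $(X_\ba,C_{I(\ba)})$ determines $\sW_\ba$, which is independent of $Z_\lambda$. Therefore
\[
H(C_{I(\ba)}\mid Z_\lambda,\sW_\ba)\le H(X_\ba,C_{I(\ba)}\mid Z_\lambda)-H(\sW_\ba)\le\big(r+(s-1)\rho+o(1)\big)b-H(\sW_\ba).
\]
The entries of $\ba$ are distinct with probability $1-o(1)$, so the expectation is at most $(v-\rho+o(1))b$. Apply Lemma \ref{lem} with $P=\emptyset$, $\Theta=Z_\lambda$, and $\Xi_\cB$ the at most $sh$ blocks named in $\cB$. Summing over $\lambda$ gives
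\begin{equation}\label{eq:s1}
\sum_cp_cy_c\le\frac{s}{n}\big(v-\rho+O(\delta)\big)b.
\end{equation}

\emph{Step 2: At least half of the tied reads can be discounted.} We decode successively, as in the acyclic bound for index coding \cite{bbjk}. Fix a prefix $P$. Let $E_\lambda$ be the contents of those cells of helper $\lambda$ that lie in $J_1(a_1)\cup\dots\cup J_\lambda(a_\lambda)$. Let $Y$ consist of $X_\ba$ and all bits read that belong neither to $C_P$ nor to any $E_\lambda$. Then $(Y,C_P,E_\lambda)$ determines $\sW_{a_\lambda}$. Expanding $I(Y;E_1,\sW_{a_1},\dots,E_s,\sW_{a_s}\mid C_P)$ by the chain rule gives
\[
H(Y)\ge\sum_\lambda H(\sW_{a_\lambda}\mid C_P,E_{\le\lambda},\sW_{a_{<\lambda}})
\ge\sum_\lambda H(\sW_{a_\lambda}\mid Z_\lambda,C_P,E_{<\lambda},\sW_{a_{<\lambda}}).
\]
In the last sum, the conditioning of term $\lambda$ does not involve $a_\lambda$. Average over $a_\lambda$, and use subadditivity over the $n$ blocks, (i) and \eqref{eq:tied}. The term is then at least
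\[
b-\frac1n\big(H(C_P\mid Z_\lambda)+O(b/\epsilon)\big).
\]
Thus $\E H(Y)\ge sb-\sum_{c\in P}y_c-O(\delta b)$.

The same holds with the helpers in reverse order. Every tied read is left out of $Y$ in at least one of the two orders. Bounding $H(Y)$ by $H(X_\ba)$ plus the number of other bits, and averaging over the two orders, gives
\begin{equation}\label{eq:s2a}
(s-r)b\le\sum_{c\in P}y_c+\sum_{c\notin P}p_c+\frac g2+O(\delta b).
\end{equation}
Take $P=\emptyset$ and use $\sum_cp_c+g\le(s\rho+o(1))b$. This gives $g/2\le vb+O(\delta b)$. Substituting into \eqref{eq:s2a}, every prefix satisfies
\begin{equation}\label{eq:s2}
\big(s\rho-2v-O(\delta)\big)b\le\sum_{c\in P}y_c+\sum_{c\notin P}p_c.
\end{equation}

\emph{Step 3: Averaging over prefixes.} For $\eta>0$, take $P=\{c:\eta p_c>u\}$ with $u$ uniform on $[0,1]$. Let $m\le s(\mu+o(1))nb$ be the number of cells. The average of the right side of \eqref{eq:s2} is at most
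\[
\eta\sum_cp_cy_c+\sum_cp_c(1-\eta p_c)_+\le\eta\sum_cp_cy_c+\frac{m}{4\eta}.
\]
The infimum over $\eta$ is $(m\sum_cp_cy_c)^{1/2}$. Insert \eqref{eq:s1}, and let $N\to\infty$ and then $\delta\to0$. We obtain
\[
\mu(v-\rho)\ge\Big(\rho-\frac{2v}{s}\Big)_+^2\ge\rho^2-\frac{4\rho v}{s}.
\]
Hence $v\ge\rho(\mu+\rho)/(\mu+4\rho/s)$, which is \eqref{eq:lb}. The statements for the uniform profile follow with $s=\Lambda$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{t4}}
For achievability, use Theorem \ref{t2} with $t=\Lambda-1$ and $q=\lceil N(\Lambda-1)/(\rho-1)\rceil$.

For the converse, take $s=\Lambda$ and $r=1$, and use only the cells of helper $1$. By (i)--(iii), a helper's request uses up all but $o(b)$ bits of the broadcast. That is, uniformly in $\ba$ and $\lambda$,
\begin{equation}\label{eq:tight}
H(X_\ba\mid Z_\lambda,\sW_{a_\lambda})=o(b),\qquad H(X_\ba\mid C_{I(\ba)},\sW_{a_1})=o(b).
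\end{equation}
Put $\kappa=(\Lambda-1)n$, $\sigma_c=\kappa p_c$ and $\gamma_c=ng_c$. Let $w_c=\sigma_c/(1+\sigma_c)$ if $\gamma_c\le1$, and $w_c=1$ otherwise. Order the cells by non-increasing $w_c$.

\emph{Step 1: Choice of $\Theta$.} Let $\Gamma_\cB$ consist of the blocks named in $\cB$ and the broadcasts for all demands that can be drawn from $\cB$. Take $\lceil\epsilon n/h\rceil$ independent samples $\cB_1,\cB_2,\dots$. By the chain rule,
\[
\sum_\tau\E\,I(C;\Gamma_{\cB_\tau}\mid\Gamma_{\cB_1},\dots,\Gamma_{\cB_{\tau-1}})\le H(C)=O(nb).
\]
So we can fix $\tau$ and $\cB_1,\dots,\cB_{\tau-1}$ such that $\Theta=(\Gamma_{\cB_1},\dots,\Gamma_{\cB_{\tau-1}})$ satisfies
\begin{equation}\label{eq:theta}
\E\,I(C;\Gamma_\cB\mid\Theta)=O(hb/\epsilon),\qquad H(\Theta\mid Z_\lambda)=O(\epsilon nb)\ \text{ for all }\lambda.
\end{equation}
The second bound holds because \eqref{eq:tight} gives $H(\Gamma_\cB\mid Z_\lambda)\le\Lambda hb+h^\Lambda o(b)=O(hb)$.

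Set $x_c=H(C_c\mid C_{<c},\Theta)$. Fix a prefix $P$, and let $Y_\ba=(\Theta,C_P,\sW_{a_1},C_{D(\ba)})$. We bound $\E H(X_\ba\mid Y_\ba)$ in two ways.

\emph{Step 2: Upper bound.} The reads that are neither tied nor spread number $O(\delta b)$ on average. So \eqref{eq:tight} gives $\E H(X_\ba\mid Y_\ba,C_{F(\ba)\setminus P})=O(\delta b)$. Also,
\[
I(X_\ba;C_{F(\ba)\setminus P}\mid Y_\ba)\le|F(\ba)\setminus P|-H(C_{F(\ba)\setminus P}\mid Y_\ba,X_\ba).
\]
Let $\Xi_\cB$ be $\Gamma_\cB$ together with the contents of $J_j(i)$ for every row $j$ of $\cB$ and every entry $i$ of that row. It meets the hypothesis of Lemma \ref{lem}, by \eqref{eq:tied} and \eqref{eq:theta}. It determines $\sW_{a_1}$, $C_{D(\ba)}$ and $X_\ba$ whenever $\ba$ is drawn from $\cB$. The lemma therefore gives
\begin{equation}\label{eq:up}
\E H(X_\ba\mid Y_\ba)\le\sum_{c\notin P}p_c(1-x_c)+O(\delta b).
\end{equation}

\emph{Step 3: Lower bound.} We vary one request at a time, a device also used in the large-memory converses of \cite{flk1,flk2}. For $2\le j\le\Lambda$ and $i\in[n]$, let $\ba^{j,i}$ be $\ba$ with entry $j$ replaced by $i$. Put $\mathcal X_j=(X_{\ba^{j,i}})_{i\in[n]}$ and $D^*=\bigcup_{j,i}D(\ba^{j,i})$.

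The pair $(\mathcal X_j,Z_j)$ determines all $n$ blocks. In every broadcast of $\mathcal X_{<j}=(\mathcal X_2,\dots,\mathcal X_{j-1})$, helper $j$ requests $\sW_{a_j}$. Hence, by (i), \eqref{eq:tight} and \eqref{eq:theta},
\[
H(\mathcal X_j\mid\Theta,\sW_\ba,\mathcal X_{<j},Z_j)\ge nb-H(\Theta,\sW_\ba,\mathcal X_{<j}\mid Z_j)\ge nb-O(\delta nb).
\]
Summing over $j$ gives $H(\mathcal X_2,\dots,\mathcal X_\Lambda\mid\Theta,\sW_\ba)\ge\kappa b-O(\delta nb)$. By subadditivity,
\begin{align*}
\sum_{j,i}H(X_{\ba^{j,i}}\mid Y_{\ba^{j,i}})&\ge H(\mathcal X_2,\dots,\mathcal X_\Lambda\mid\Theta,\sW_\ba,C_P,C_{D^*})\\
&\ge\kappa b-\sum_{c\in P}x_c-|D^*\setminus P|-O(\delta nb).
\end{align*}
The left side has expectation $\kappa\,\E H(X_\ba\mid Y_\ba)$.

To bound $|D^*\setminus P|$, assign each tied read $c$ of any demand $\ba'$ to the least coordinate $j'$ with $c\in J_{j'}(a'_{j'})$. The reads of $\ba^{j,i}$ assigned to a coordinate other than $j$ all lie in $\bigcup_{j'}J_{j'}(a_{j'})$. This set has $O(b/\epsilon)$ cells and does not depend on $j$ or $i$. The reads of $\ba^{j,i}$ that lie outside $P$ and are assigned to $j$, counted over all $j$ and $i$, number at most $n\sum_{c\notin P}g_c$ in expectation. Combining this with \eqref{eq:up}, every prefix satisfies
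\begin{equation}\label{eq:pre}
\kappa b-O(\delta nb)\le\sum_{c\in P}x_c+\sum_{c\notin P}\big[\sigma_c(1-x_c)+\gamma_c\big].
\end{equation}

\emph{Step 4: Averaging over prefixes.} Take $P=\{c:w_c>u\}$ with $u$ uniform on $[0,1]$. If $\gamma_c\le1$, the terms in $x_c$ cancel, and cell $c$ contributes $(\sigma_c+\gamma_c)/(1+\sigma_c)$ on average. If $\gamma_c>1$, it contributes $x_c\le1$.

Put $\theta=1/\rho$, so that $2/\Lambda\le\theta<1$. For $\sigma\ge0$ and $0\le\gamma\le1$,
\[
\frac{\sigma+\gamma}{1+\sigma}\le(1-\theta)^2+\theta^2\big(\sigma+(\Lambda-1)\gamma\big).
\]
Both sides are affine in $\gamma$, so it suffices to check the endpoints. At $\gamma=0$ the claim is $(1+\sigma)^{-1}+\theta^2(1+\sigma)\ge2\theta$. At $\gamma=1$ it follows from $\Lambda\theta\ge2$. The right side is thus also at least $1$ when $\gamma>1$, so it bounds the contribution of every cell.

Finally,
\[
\sum_c\big(\sigma_c+(\Lambda-1)\gamma_c\big)=\kappa\sum_c(p_c+g_c)\le\kappa(\rho+o(1))b.
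\]
Average \eqref{eq:pre} over $u$, divide by $nb$, and let $N\to\infty$ and then $\delta\to0$. This gives
\[
\Lambda-1\le(1-\theta)^2\mu+(\Lambda-1)\theta,
\]
that is, $\mu\ge(\Lambda-1)\rho/(\rho-1)$. A triple achievable with $\rho\le1$ is achievable with every $\rho>1$. Letting $\rho\downarrow1$ proves the last claim. \hfill\IEEEQED

\section{Conclusion}\label{sec5}
A large multicast gain in secretive shared caching does not require reading many files from the helper. For equal loads, large libraries and non-adaptive reads, one file of access supports gain $t$ and no more than $t+4$. In the same setting, the memory needed for the minimum rate is determined exactly for $1<\rho\le\Lambda/2$. We have not determined the optimum for general profiles, for $\rho>1$ at intermediate rates, or for adaptive reads. The main practical question is how much of the gain survives at small access when the file size is moderate.

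\end{document}
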